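# Robustness of maximum profile binomial likelihood estimation in the semiparametric Box–Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum profile binomial likelihood estimator of Li, Yu, Chen and Qin (2021) fits the Box–Cox model without specifying the error distribution. It maximizes a sum of log-probabilities and neither trims nor downweights any observation. We ask what arbitrary outliers, in the response and in the $p$ covariates, can do to it. For every design and every error distribution, replacing $k$ of $n$ observations leaves the fitted probabilities with squared Hellinger error of order $\{p\log n+k\log(en/k)\}/n$. This is optimal up to logarithms. Under a small fraction $\varepsilon$ of outliers, the worst-case excess risk is asymptotic to $\varepsilon\log(1/\varepsilon)$ in every identified model with continuous errors and $p\ge2$. In regular models with bounded support, the attainable biases form an explicit ellipsoid of codimension two. Finally, for continuous errors and covariates, the regression coefficients have asymptotic breakdown point at least 4%, whatever the error distribution, signal strength or dimension.

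**Keywords:** Binomial likelihood; Box–Cox transformation; breakdown point; contamination; maximum bias; semiparametric inference

## 1 Introduction

The power transformations of Box and Cox (1964) are a standard way to bring a positive response into a linear model. For responses $Y_i>0$ and covariates $X_i\in\mathbb R^p$, the semiparametric model is

$$Y_i^{(\lambda_0)}=X_i^T\beta_0+\xi_i,\qquad i=1,\dots,n. \tag{1}$$

Here $y^{(\lambda)}=(y^\lambda-1)/\lambda$ for $\lambda\neq0$ and $y^{(0)}=\log y$. The errors $\xi_i$ are i.i.d. and independent of the covariates. Their c.d.f. $F_0$ is unknown and absorbs the intercept. We write $\theta=(\lambda,\beta^T)^T$.

Li et al. (2021) estimate $\theta$ by treating each indicator $I(Y_i\le Y_j)$ as a Bernoulli outcome, with success probability estimated from the empirical distribution of the residuals. Their simulations show good performance under skewed errors. In those simulations every observation follows (1). In practice some do not, and estimates of a transformation are known to be sensitive to them (Carroll and Ruppert, 1985).

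In this paper, we ask how much damage such observations can do to the binomial likelihood estimator. The logarithmic loss is unbounded, so one might expect a few leverage points to control the fit. They cannot. Each residual belongs to the empirical distribution against which it is judged, and so the loss of an observation is bounded by a function of the *rank* of its residual. We obtain three results from this fact.

1. A finite-sample risk bound holds under adversarial replacement, with no regularity conditions and no restriction on the parameter space (Theorem 1).
2. The worst-case effect of a small fraction of outliers can be found exactly (Theorems 2 and 3). To first order, outliers act only through the direction of $\beta$.
3. The breakdown point of $\widehat\beta$ has a positive lower bound that does not depend on the model (Theorem 4).

Section 2 reviews earlier work, and Section 3 defines the estimator and proves the rank bound. Sections 4, 5 and 6 treat risk, bias and breakdown. Section 7 discusses what remains open. The conditions and the longer proofs are in four appendices.

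## 2 Existing Methods

Gaussian maximum likelihood and the semiparametric method of Foster et al. (2001) both take $\widehat\beta$ to be the least-squares slope of $Y^{(\widehat\lambda)}$ on $X$. Add the two points $(\bar X+a,\,y)$ and $(\bar X-a,\,1/y)$, where $a\ne0$, and let $y\to\infty$. Since $y^{(\lambda)}-(1/y)^{(\lambda)}\ge2\log y$, the slope diverges uniformly over bounded $\lambda$. Both methods therefore have asymptotic breakdown point zero.

Robust procedures for choosing a transformation have been designed by Carroll (1980), Carroll and Ruppert (1985), Marazzi and Yohai (2006), Marazzi et al. (2009), and Raymaekers and Rousseeuw (2020); see also Atkinson et al. (2021). They build in a robust loss, a robust regression fit or a weighting rule. We know of no finite-sample contamination bound or exact bias law for the joint estimation of $(\lambda,\beta)$ with $F_0$ unknown.

Such results are available in other models. Maximum bias in linear regression was studied by Martin et al. (1989), He and Simpson (1993), and Berrendero and Zamar (2001). The least favourable cluster of leverage points used below comes from that literature. Our breakdown proof compares the criterion at the truth with its value at infinity, as in Huber (1984). Valdora and Yohai (2026) give model-dependent breakdown bounds for generalized linear models. Finite-sample guarantees under contamination include those of Baraud et al. (2017), Baraud and Chen (2020), Alquier and Gerber (2024), and Li and Neykov (2026). These use a specified family of conditional distributions or moment conditions on the noise. Theorem 1 uses neither.

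For the binomial likelihood itself, Li et al. (2021) state an asymptotic normality theorem for uncontaminated data. Related criteria appear in Yu et al. (2021) and Qin (2026). We do not rely on that theorem. In the arXiv version, its Condition 2 keeps the error c.d.f. away from 0 and 1 over a compact support, which fails at the right endpoint of the support. Probabilities near 0 and 1 are also where outliers act, so we treat them directly.

## 3 The Profile Binomial Likelihood under Contamination

Let $V_{\theta,i}=Y_i^{(\lambda)}-X_i^T\beta$, $V_{\theta,j,i}=Y_j^{(\lambda)}-X_i^T\beta$ and $I_{ij}=I(Y_i\le Y_j)$. A subscript $0$ stands for $\theta_0$. For $a\in[0,1]$, write $a[1]=a$ and $a[0]=1-a$.

Let $\widehat G_\theta$ be the empirical c.d.f. of the $V_{\theta,i}$, and let $\widehat F_\theta$ be $\widehat G_\theta$ clipped to $[n^{-2},1-n^{-2}]$. The estimator $\widehat\theta$ is any maximizer of

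$$\ell(\theta)=\sum_{i,j}\log \widehat F_\theta(V_{\theta,j,i})[I_{ij}]$$

over a set $\Theta$ that contains $\theta_0$. A maximizer exists because $\ell$ takes finitely many values. We call $i$ the row and $j$ the column of a term, and put

$$P_{ij}(\theta)=\widehat G_\theta(V_{\theta,j,i})[I_{ij}],\qquad R(\theta)=-n^{-2}\sum_{i,j}\log P_{ij}(\theta).$$

Throughout, $C$ and $c$ denote positive universal constants that may change from line to line.

**Lemma 1.** *Take any data set, any $\theta$ and any $t>0$, and let $P_i=\widehat G_\theta(t^{(\lambda)}-X_i^T\beta)[I(Y_i\le t)]$. Then $P_i\ge1/n$. For every set $S$ of rows and every nonincreasing $\phi\ge0$,*

$$\frac1n\sum_{i\in S}\phi(P_i)\le\int_0^{|S|/n}\phi(u/2)\,du. \tag{2}$$

*Proof.* If $Y_i\le t$, then $nP_i\ge\#\{l:V_{\theta,l}\le V_{\theta,i}\}$. Otherwise $nP_i\ge\#\{l:V_{\theta,l}\ge V_{\theta,i}\}$. Each of these counts is at most $s$ for at most $s$ indices $i$. Hence the $r$th smallest $P_i$ is at least $r/(2n)$, and (2) follows. ∎

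This is the rank count that underlies conformal p-values (Vovk et al., 2005). We use it together with

$$\int_0^\varepsilon\log\frac2u\,du=\omega(\varepsilon):=\varepsilon\log\frac{2e}{\varepsilon},\qquad \int_0^a\log\Big(1+\frac bu\Big)du\le b+b\log\Big(1+\frac ab\Big). \tag{3}$$

Thus any $\varepsilon n$ rows contribute at most $\omega(\varepsilon)$ to $R$, and any $\varepsilon n$ columns contribute at most $\varepsilon\omega(1)$. Clipping changes only the terms with $P_{ij}=1$, so

$$R(\widehat\theta)\le R(\theta)+2n^{-2}\qquad\text{for all }\theta\in\Theta. \tag{4}$$

**Lemma 2.** *If two samples of size $n$ differ in $\varepsilon n$ observations, their criteria satisfy $\sup_\theta|R(\theta)-\widetilde R(\theta)|\le C\varepsilon\log(e/\varepsilon)$.*

*Proof.* For shared indices $i,j$ we have $\widetilde P_{ij}\le P_{ij}+\varepsilon$. Hence $-\log P_{ij}\le-\log\widetilde P_{ij}+\log(1+\varepsilon/P_{ij})$. Apply (2) and (3) to the last term, and to the rows and columns that are not shared. Then exchange the two samples. ∎

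**Remark 1.** The choice of the responses as thresholds matters. Suppose instead that the threshold $t^{(\lambda)}$ is integrated against Lebesgue measure. The criterion then becomes a multiple of $\int\mathrm{ent}\{\widehat G_\theta(s)\}\,ds$, where $\mathrm{ent}$ is the binary entropy. This is a rank dispersion of Jaeckel (1972), and for fixed $\lambda$ a single leverage point can carry its minimizer to infinity.

## 4 Finite-Sample Risk of the Estimator

Let $h^2(a,a')=\sum_{b=0}^1(\sqrt{a[b]}-\sqrt{a'[b]})^2$. When the $X_i$ are i.i.d., let $F_\theta$ be the c.d.f. of $V_{\theta,1}$ and put

$$M(\theta)=E\{F_\theta(V_{\theta,2,1})-F_0(V_{0,2,1})\}^2.$$

This is the discrepancy used in the consistency argument of Li et al. (2021).

**Theorem 1.** *Assume (1), with arbitrary $F_0$, arbitrary fixed covariates and $n\ge3$. For each $x>0$, the following holds with probability at least $1-e^{-x}$. For every $k$ and every replacement of $k$ observations, let $\widehat\theta$ and $\widetilde G_\theta$ be the estimator and the residual c.d.f. computed from the corrupted sample. Then*

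$$\frac1{n^2}\sum_{i,j}h^2\big\{\widetilde G_{\widehat\theta}(V_{\widehat\theta,j,i}),\,F_0(V_{0,j,i})\big\}\le C\,\frac{p\log n+k\log(en/k)+x}{n}, \tag{5}$$

*where the $V$'s refer to the original observations. If the $X_i$ are i.i.d., the same bound holds for $M(\widehat\theta)$.*

The replacements may depend on the data, the middle term is zero when $k=0$, and $\Theta=\mathbb R^{p+1}$ is allowed. If $M(\theta)\ge c_0\min(\|\theta-\theta_0\|^2,1)$ on $\Theta$, the theorem also bounds the parameter error.

**Remark 2.** For $p,k\le n/2$, no procedure can improve on the order $(p+k)/n$ in (5). Take $\lambda_0=0$ and $F_0$ uniform on $[0,1]$. Let $X_i$ be the $i$th unit vector for $i\le p$ and zero otherwise. Draw the coordinates of $\beta_0$ independently and uniformly from $\{0,1/2\}$.

With probability $1/2$, $\log Y_i\in[1/2,1]$, and the data then carry no information on the $i$th coordinate. The two possible values of $F_0(V_{0,j,i})$ differ by $1/2$ whenever $\log Y_j\in[1/2,1]$. The expected loss is therefore at least $cp/n$. The same argument gives $ck/n$ for a dummy covariate supported on $k$ observations whose responses are all replaced.

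## 5 Maximum Bias

Now add $k=\lfloor\varepsilon N/(1-\varepsilon)\rfloor$ arbitrary points to $N$ i.i.d. observations from (1), and let $n=N+k$. Let $\mathcal T_N(\varepsilon)$ be the set of all estimates that can arise in this way. Define

$$W_\theta=F_\theta(V_{\theta,2,1})[I_{12}],\qquad L(\theta)=-E\log W_\theta,\qquad K(\theta)=L(\theta)-L(\theta_0).$$

The excess risk $K(\theta)$ is the mean Kullback–Leibler divergence from the true Bernoulli law of $I_{12}$, given $(X_1,Y_2)$, to the fitted one.

When $F_0$ is continuous, $U=F_\theta(V_{\theta,1})$ is uniform and $W_\theta\ge\min(U,1-U)$. Thus $P(W_\theta\le u)\le2u$. For every event $\mathcal A$ and nonincreasing $\phi\ge0$, it follows that

$$E\{\phi(W_\theta);\mathcal A\}\le\int_0^{P(\mathcal A)}\phi(u/2)\,du. \tag{6}$$

**Theorem 2.** *Assume Conditions 1 and 2 in Appendix A. For each sufficiently small $\varepsilon$, with probability tending to one as $N\to\infty$,*

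$$\sup_{\theta\in\mathcal T_N(\varepsilon)}K(\theta)\le\varepsilon\log(1/\varepsilon)+C\varepsilon\log\log(1/\varepsilon).$$

*If Condition 3 also holds and $p\ge2$, then in the same sense*

$$\sup_{\theta\in\mathcal T_N(\varepsilon)}K(\theta)\ge\varepsilon\log(1/\varepsilon)-C\varepsilon\log\log(1/\varepsilon).$$

The leading constant is one for all such models, and the lower bound is attained by $k$ identical leverage points.

To describe the bias itself, let $\Sigma$ be the Hessian of $K$ at $\theta_0$. Define the $(p+1)\times2$ matrix $J$ and the set $\mathcal E$ by

$$J=\begin{pmatrix}1&0\\0&\beta_0\end{pmatrix},\qquad \mathcal E=\{\delta\in\mathbb R^{p+1}:\ \delta^T\Sigma\delta\le1,\ J^T\Sigma\delta=0\}.$$

The columns of $J$ are the perturbations of $\theta_0$ that preserve the direction of $\beta_0$.

**Theorem 3.** *Assume Conditions 1–5, and let $d_H$ denote Hausdorff distance. For every $\eta>0$,*

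$$\lim_{\varepsilon\to0}\ \limsup_{N\to\infty}\ P\left\{d_H\left(\frac{\mathcal T_N(\varepsilon)-\theta_0}{\sqrt{2\varepsilon\log(1/\varepsilon)}},\ \mathcal E\right)>\eta\right\}=0.$$

In this iterated limit, the maximum bias of a linear combination $g^T\widehat\theta$ is therefore

$$\{s_g+o(1)\}\sqrt{2\varepsilon\log(1/\varepsilon)},\qquad s_g^2=g^T\{\Sigma^{-1}-J(J^T\Sigma J)^{-1}J^T\}g.$$

For $\widehat\lambda$, this gives $s_g^2=(\Sigma^{-1})_{11}-\{(J^T\Sigma J)^{-1}\}_{11}$. Thus outliers affect the transformation at this order only through its coupling with the direction of $\beta$. With one covariate, $\mathcal E=\{0\}$ and the whole bias is of smaller order.

## 6 Breakdown Point

The algorithm of Li et al. (2021) searches a grid for $\lambda$ and leaves $\beta$ unconstrained. Accordingly, we take $\Theta=\Lambda\times\mathbb R^p$ with $\Lambda$ compact. Following Donoho and Huber (1983), let $\varepsilon_N^*$ be the smallest value of $k/(N+k)$ for which adding $k$ points to the $N$ observations can make $\|\widehat\beta\|$ arbitrarily large.

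**Theorem 4.** *Assume Conditions 1 and 6. Then $P(\varepsilon_N^*>0.04)\to1$ as $N\to\infty$.*

The bound does not depend on $F_0$, on the covariate distribution, on $p$ or on $\theta_0$, and it includes the case $\beta_0=0$. The reason is that when $\|\beta\|$ is very large, the fitted probability in a row no longer depends on the threshold. We show that ignoring the threshold costs at least

$$\log2-\frac12+\sum_{m\ge1}\frac1{2m(2m+1)^2}=\frac32-\frac{\pi^2}8\approx0.266$$

per pair of observations, in every model. Four percent of outliers cannot make up this loss.

## 7 Discussion

The binomial likelihood was proposed as a way to avoid a parametric error distribution. We have shown that it also resists gross errors, without a tuning constant or a scale estimate.

This resistance has limits. For $p\ge2$, the maximum bias exceeds the order $\sqrt\varepsilon$ of S-estimators in linear regression by a factor $\sqrt{\log(1/\varepsilon)}$. We do not claim a high breakdown point, and 4% is only a lower bound. There is no corresponding statement for $\widehat\lambda$ that covers all models, since $\lambda$ is unidentified when $\beta_0=0$. Our results concern global maximizers. They do not extend to the intercept estimate of Li et al. (2021), which is a mean of residuals.

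We leave open the best universal breakdown constant, the exact order of the bias when $p=1$, and whether the factor $\log n$ in (5) can be removed.

## Appendix A: Regularity Conditions

Theorem 1 needs none of the following.

**Condition 1.** The uncontaminated observations are i.i.d., $p$ is fixed, and $F_0$ is continuous.

**Condition 2.** $\Theta$ is compact.

**Condition 3.** $\theta_0$ is interior to $\Theta$, $\beta_0\ne0$, and $K(\theta)>0$ for all other $\theta\in\Theta$.

**Condition 4.** $X$ is bounded, and $Y$ is bounded away from zero and infinity.

**Condition 5.** $K(\theta_0+\delta)=\frac12\delta^T\Sigma\delta+o(\|\delta\|^2)$, with $\Sigma$ positive definite.

**Condition 6.** $\Theta=\Lambda\times\mathbb R^p$ with $\Lambda$ compact, and every affine hyperplane has probability zero under the law of $X$.

The positivity in Condition 3 is the identifiability condition of Li et al. (2021).

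The expansion in Condition 5 is compatible with bounded support. Assume Conditions 1 and 4. Suppose that $F_0$ has a continuous density on an interval, positive in the interior and comparable to $u^s$ at distance $u$ from an endpoint, where $s>0$. Write $v=V_{0,2,1}$, which has a bounded density, and $a_\theta=F_\theta(V_{\theta,2,1})$ for $\theta=\theta_0+\delta$. Then $F_0(v-\rho)\le a_\theta\le F_0(v+\rho)$, with $\rho$ proportional to $\|\delta\|$. There are three regions.

- If $v$ is inside the support at distance $u>2\rho$ from the endpoints, then $a_\theta$ is differentiable in $\theta$. The divergence is at most $\{a_\theta-F_0(v)\}^2/\{a_\theta(1-a_\theta)\}=O(\rho^2u^{s-1})$, so dominated convergence applies.
- If $v$ is outside the support by more than $2\rho$, the divergence is zero.
- In the remaining strips, the rarer value of $I_{12}$ has total probability $O(\rho^{s+2})$. By (6), these strips contribute $O\{\rho^{s+2}\log(1/\rho)\}=o(\rho^2)$.

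The expansion therefore holds with

$$\Sigma=E\big[\dot a_0\dot a_0^T/\{a_0(1-a_0)\};\ 0<a_0<1\big],$$

where the dot denotes the derivative in $\theta$. This is the matrix $\Sigma_1$ of Li et al. (2021).

## Appendix B: Proof of Theorem 1

We use two published inequalities in addition to the Bernstein, Chernoff and Vapnik–Chervonenkis (VC) bounds.

*Decoupling* (de la Peña and Montgomery-Smith, 1995). Let $(U_i)$ be independent, and let $(U_i')$ be an independent copy. For measurable $f_{il}$ and $s>0$,

$$P\Big\{\Big|\sum_{i\ne l}f_{il}(U_i,U_l)\Big|\ge s\Big\}\le C\,P\Big\{C\Big|\sum_{i\ne l}f_{il}(U_i,U_l')\Big|\ge s\Big\}.$$

*Relative deviations* (Haussler, 1992). Suppose that a class of $[0,1]$-valued functions has at most $S$ restrictions to any $2m$ points. Let $\mathbb P_m$ be the empirical measure of $m$ i.i.d. observations. With probability at least $1-4Se^{-D}$, every $f$ in the class satisfies $Ef\le2\mathbb P_mf+CD/m$.

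### Step 1: Counting patterns

**Lemma 3.** *Consider $m$ inequalities $y_a^{(\lambda)}-\tilde y_a^{(\lambda)}\le z_a^T\beta$, where $y_a,\tilde y_a>0$ and $z_a\in\mathbb R^p$. As $\theta$ ranges over $\mathbb R^{p+1}$, the set of those that hold takes at most $(m+1)^{Cp}$ values.*

*Proof.* Denote the left sides by $f_a(\lambda)$. For fixed $\lambda$, Sauer's lemma gives at most $(m+1)^p$ patterns.

By the theorem of the alternative, the feasible patterns are determined by the signs of $\sum_ac_af_a(\lambda)$, where $c$ ranges over the minimal linear dependences $\sum_ac_az_a=0$. Each such dependence involves at most $p+1$ indices. Up to scaling, there are at most $(m+1)^{p+1}$ of them.

The function $\lambda\sum_ac_af_a(\lambda)$ is a sum of at most $2p+2$ real exponentials. It either vanishes identically or has at most $2p+1$ zeros. The $\lambda$-axis thus splits into at most $(4p+3)(m+1)^{p+1}$ points and intervals, on each of which the set of feasible patterns is constant. ∎

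### Step 2: A fixed threshold

In this step the sample is uncontaminated and $t>0$ is fixed. Let

$$B_i=I(Y_i\le t),\qquad \pi_i=P(Y_i\le t),\qquad a_i(\theta)=\widehat G_\theta(t^{(\lambda)}-X_i^T\beta).$$

**Lemma 4.** *Let $n\ge2$ and $D\ge Cp\log n$. With probability at least $1-e^{-D/2}$, for all $\theta\in\mathbb R^{p+1}$,*

$$\sum_i\log\frac{a_i(\theta)[B_i]+1/n}{a_i(\theta_0)[B_i]}\le CD-c\sum_ih^2\{a_i(\theta),\pi_i\}.$$

*Proof.* Put $\delta=D/n$. Write $Y_l=Q_l(U_l)$, where $Q_l$ is the quantile function of $Y_l$ and the $U_l$ are independent uniforms. Then

$$a_i(\theta)=\frac1n\sum_lI\{U_l\le\tau_{il}(\theta)\},\qquad \tau_{il}(\theta)=P\{Y_l^{(\lambda)}\le t^{(\lambda)}+(X_l-X_i)^T\beta\}.$$

*Discretization.* Divide $[0,1]$ into the cells $[0,1/n),\dots,[1-1/n,1]$. For $0<r<n$, we have $\tau_{il}(\theta)\ge r/n$ exactly when $Q_l(r/n)^{(\lambda)}-t^{(\lambda)}\le(X_l-X_i)^T\beta$.

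Lemma 3 therefore gives a nonrandom set $\Theta_n$, with $\log|\Theta_n|\le Cp\log n$, having the following property. Each $\theta$ has a representative $\theta'\in\Theta_n$ such that $\tau_{il}(\theta)$ and $\tau_{il}(\theta')$ lie in the same cell for all $i,l$. We let $\theta_0$ represent itself.

Fix $\theta'\in\Theta_n$, and define

$$\bar a_i=Ea_i(\theta'),\qquad z_i=\frac1n\sum_{l\ne i}\big[I\{U_l\le\tau_{il}(\theta')\}-\tau_{il}(\theta')\big],\qquad z_i(b)=(2b-1)z_i,$$

$$m_i(b)=\pi_i[b]+\bar a_i[b]+16\delta,\qquad H=\sum_{i,b}\big(\sqrt{\pi_i[b]}-\sqrt{m_i(b)/2}\big)^2,\qquad T=\sum_i\frac{z_i(B_i)}{m_i(B_i)}.$$

Note that $m_i(b)$ and $H$ are nonrandom. Each of (a)–(d) below fails with probability at most $Cne^{-D}$. A union bound makes them hold for all $\theta'\in\Theta_n$ with the required probability.

(a) For each $i$, the number of $l$ for which $U_l$ lies in the cell of $\tau_{il}(\theta')$ has mean one. By Chernoff's bound it is at most $3D$. Bernstein's inequality gives $|z_i|\le\sqrt{2\delta\min(\bar a_i,1-\bar a_i)}+\delta$. Hence, for both values of $b$ and every $\theta$ represented by $\theta'$,

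$$|a_i(\theta)-\bar a_i-z_i|\le4\delta,\qquad |z_i|\le2\sqrt{\delta m_i(b)}\le m_i(b)/2. \tag{7}$$

(b) We have

$$E\prod_i\Big\{\frac{m_i(B_i)}{2\pi_i[B_i]}\Big\}^{1/2}\le\prod_i\sum_b\sqrt{\pi_i[b]m_i(b)/2}\le e^{8D-H/2}.$$

Markov's inequality gives $\sum_i\log\{m_i(B_i)/(2\pi_i[B_i])\}\le18D-H$.

(c) We claim that $|T|\le C(D+\sqrt{DH})$. The statistic $T$ is a sum over $i\ne l$ of functions of $(U_i,U_l)$. By decoupling, we may compute the $z_i$ from an independent copy of the sample. Condition on that copy, on the event that the second bound in (7) holds.

The summands of $T$ are then independent and bounded by $1/2$, and their variances sum to at most $8D$. Since $z_i(0)+z_i(1)=0$, the conditional mean of $T$ has absolute value

$$\Big|\sum_{i,b}\frac{\{\pi_i[b]-m_i(b)/2\}z_i(b)}{m_i(b)}\Big|\le4\sqrt\delta\sum_{i,b}\big|\sqrt{\pi_i[b]}-\sqrt{m_i(b)/2}\big|\le C\sqrt{DH}.$$

Bernstein's inequality proves the claim.

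(d) For $\theta'=\theta_0$ we have $\bar a_i=\pi_i$. The sum $W=\sum_i\delta/m_i(B_i)$ has independent terms in $[0,1]$ and mean at most $D$. Chernoff's bound gives $W\le3D$.

*The numerator.* We use the averaging inequality $\log(x/\pi)\le2\log\{(x+\pi)/(2\pi)\}$, familiar from likelihood theory (van de Geer, 2000). By (7),

$$a_i(\theta)[b]+1/n+\pi_i[b]\le m_i(b)+z_i(b).$$

Together with $\log(m+z)\le\log m+z/m$, (b) and (c), this gives

$$\sum_i\log\frac{a_i(\theta)[B_i]+1/n}{\pi_i[B_i]}\le2(18D-H)+2T\le CD-H. \tag{8}$$

Also by (7), $\big|\sqrt{a_i(\theta)[b]+\pi_i[b]}-\sqrt{m_i(b)}\big|\le C\sqrt\delta$. Since $|\sqrt a-\sqrt\pi|\le4\big|\sqrt{(a+\pi)/2}-\sqrt\pi\big|$, we obtain

$$\sum_ih^2\{a_i(\theta),\pi_i\}\le C(H+D). \tag{9}$$

*The denominator.* Take $\theta=\theta'=\theta_0$. Then $H\le16D$, so $|T|\le CD$. For each $i$, abbreviate $a_i(\theta_0)[B_i]$, $\pi_i[B_i]$, $m_i(B_i)$ and $z_i(B_i)$ to $a,\pi,m,z$. Thus $m=2\pi+16\delta$. Let $S=\{i:\pi\le144\delta\}$, so that $|S|\le CW\le CD$.

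For $i\notin S$, we have $m\le3\pi$, and (7) gives $|a-\pi|\le3\sqrt{\delta m}\le\pi/2$. Therefore

$$\log\frac\pi a\le-\frac{a-\pi}\pi+\frac{(a-\pi)^2}{\pi^2}\le-\frac{2z}m+\frac{C\delta}m.$$

For $i\in S$, we use

$$\log\frac\pi a\le\log\Big(1+\frac{144\delta}a\Big)+1-\frac{2z}m.$$

By (2) and (3), the logarithms on the right sum over $S$ to at most $n\int_0^{C\delta}\log(1+288\delta/u)\,du\le CD$. Hence

$$\sum_i\log\frac{\pi_i[B_i]}{a_i(\theta_0)[B_i]}\le-2T+CW+CD\le CD.$$

Adding this to (8) and using (9) proves the lemma. ∎

### Step 3: Observed thresholds and contamination

Take $D=C(p\log n+x)$. For each $j$, condition on $Y_j$ and apply Lemma 4 to the other $n-1$ observations with $t=Y_j$. Let $P_{ij}^-$ denote the resulting fitted probabilities. Then

$$(1-1/n)P_{ij}^-(\theta)\le P_{ij}(\theta)\le P_{ij}^-(\theta)+1/n.$$

The omitted row $i=j$ contributes at most $\log n$ to the log-ratio. Moreover, $h^2(a,a')\le2|a-a'|$. Summing over $j$ shows that, with probability at least $1-ne^{-D/2}$, for all $\theta$,

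$$R(\theta)-R(\theta_0)\ge c\,d_n^2(\theta)-CD/n, \tag{10}$$

where

$$d_n^2(\theta)=\frac1{n^2}\sum_{i,j}h^2\{\widehat G_\theta(V_{\theta,j,i}),F_0(V_{0,j,i})\}.$$

Here $R$ and $\widehat G_\theta$ refer to the uncontaminated sample.

Let $\widehat\theta$ be computed after $k$ replacements. Lemma 2 and (4) give

$$R(\widehat\theta)-R(\theta_0)\le C(k/n)\log(en/k)+2n^{-2}.$$

By (10), $d_n^2(\widehat\theta)$ is bounded by the right side of (5). Since $\|\widetilde G_\theta-\widehat G_\theta\|_\infty\le k/n$, (5) follows.

### Step 4: Random design

Steps 2 and 3 hold conditionally on the covariates. It remains to show that, with high probability, $M(\theta)\le Cd_n^2(\theta)+CD/n$ for all $\theta$.

Apply Lemma 3 with an added intercept. The VC inequality then gives $\sup_\theta\|\widehat G_\theta-F_\theta\|_\infty^2\le CD/n$ with probability at least $1-e^{-D/2}$. In particular, some nonrandom sample of size $n$ has a residual c.d.f. $G_\theta^\circ$ satisfying this bound. Put

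$$f_\theta(X,Y)=\{G^\circ_\theta(Y^{(\lambda)}-X^T\beta)-F_0(Y^{(\lambda_0)}-X^T\beta_0)\}^2.$$

By Lemma 3, this class has at most $n^{Cp}$ restrictions to any $n$ points.

Let $m=\lfloor n/2\rfloor$. The pairs $(X_i,Y_j)$ with $i\le m<j\le2m$ split into $m$ matchings, each consisting of $m$ i.i.d. pairs. Apply the relative deviation inequality to each matching and average. With probability at least $1-e^{-D/2}$, for all $\theta$,

$$Ef_\theta(X_1,Y_2)\le\frac2{m^2}\sum_{i\le m<j\le2m}f_\theta(X_i,Y_j)+\frac{CD}n.$$

Replace $G_\theta^\circ$ by $F_\theta$ on the left and by $\widehat G_\theta$ on the right, and use $(a-a')^2\le h^2(a,a')$. This gives the required inequality. For a large enough constant in $D$, the total failure probability is at most $e^{-x}$. ∎

## Appendix C: Proofs of Theorems 2 and 3

Index the uncontaminated observations by $1,\dots,N$, and mark quantities computed from them alone by a star. Put $q=N/n$ and $A=\log(1/\varepsilon)$, and assume $A\ge4$. The contribution of the added rows and uncontaminated columns is

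$$\Gamma(\theta)=-n^{-2}\sum_{i>N,\ j\le N}\log P_{ij}(\theta),\qquad 0\le\Gamma(\theta)\le\omega(\varepsilon).$$

All bounds below hold simultaneously for all choices of the added points, on events whose probability tends to one as $N\to\infty$ with $\varepsilon$ fixed.

### Step 1: A basic inequality

For $\eta\ge0$, let

$$R^*_\eta(\theta)=-N^{-2}\sum_{i,j\le N}\log\{P^*_{ij}(\theta)+\eta\},\qquad L_\eta(\theta)=-E\log(W_\theta+\eta).$$

We first show that $R_\eta^*\to L_\eta$ uniformly on $\Theta$, in probability. For $\eta>0$, the VC bound lets us replace $\widehat G_\theta^*$ by $F_\theta$. The resulting V-statistic has a bounded kernel that is continuous in $\theta$, because $V_{\theta,1}$ has no atoms. The uniform law of large numbers on the compact set $\Theta$ applies.

By (2), (3) and (6), both $R_0^*-R_\eta^*$ and $L-L_\eta$ tend to zero uniformly as $\eta\to0$. This settles the case $\eta=0$ and also shows that $K$ is continuous.

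For $i,j\le N$ we have $qP^*_{ij}\le P_{ij}\le P^*_{ij}+\varepsilon$. The added columns contribute at most $\varepsilon\omega(1)$. Hence

$$q^2R^*_\varepsilon(\theta)+\Gamma(\theta)\le R(\theta)\le q^2R_0^*(\theta)+\Gamma(\theta)+C\varepsilon. \tag{11}$$

Next we bound $L(\theta)-L_\varepsilon(\theta)=E\log(1+\varepsilon/W_\theta)$. By (6) and (3), the event $\{W_\theta\le A\varepsilon\}$ contributes at most $2\varepsilon\{1+\log(1+A)\}$.

For its complement, write $a=F_\theta(V_{\theta,2,1})$ and $\pi=F_0(V_{0,2,1})$. We have $\pi[b]\le2a[b]+2(\sqrt{\pi[b]}-\sqrt{a[b]})^2$, and $h^2$ is at most the Kullback–Leibler divergence. The contribution is therefore at most

$$E\sum_b\frac{\varepsilon\pi[b]}{a[b]}I(a[b]>A\varepsilon)\le4\varepsilon+\frac{2K(\theta)}A.$$

Combining these bounds with (4) and (11) gives, for every $\theta\in\Theta$,

$$(1-\varepsilon)^2(1-2/A)K(\widehat\theta)+\Gamma(\widehat\theta)\le K(\theta)+\Gamma(\theta)+C\varepsilon\log A. \tag{12}$$

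Taking $\theta=\theta_0$ proves the upper bound in Theorem 2.

### Step 2: A least favourable cluster

**Lemma 5.** *Let $a\in\mathbb R^p$. Suppose that $a^T\beta<0$ on a compact set $S\subset\Theta$ and that $a^T\beta_1>0$ at some $\theta_1\in\Theta$. Then the added points can be chosen so that $\Gamma(\theta_1)=0$ and $\Gamma=kNn^{-2}\log(n/k)$ on $S$.*

*Proof.* Place all added points at $(X,Y)=(\nu a,y)$, where $y>\max_{j\le N}Y_j$ and $\nu$ is large. For $i>N\ge j$, we have $I_{ij}=0$, and the added residuals exceed $V_{\theta,j,i}$.

Uniformly on $S$, $V_{\theta,j,i}$ exceeds every uncontaminated residual, so $P_{ij}=k/n$. At $\theta_1$, it lies below every residual, so $P_{ij}=1$. ∎

Assume Condition 3 and $p\ge2$. Let

$$\kappa=\varepsilon A-C'\varepsilon\log A,\qquad S=\{\theta\in\Theta:K(\theta)\le\kappa\},$$

where $C'$ is a universal constant chosen below. The compact set $S$ shrinks to $\theta_0$ as $\varepsilon\to0$. For small $\varepsilon$, it lies in the interior of $\Theta$, and $\beta_0^T\beta>0$ on it.

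Choose a nonzero $v\perp\beta_0$, and maximize $\phi(\theta)=v^T\beta/\beta_0^T\beta$ over $S$. Moving the maximizer slightly in the direction $(0,v)$ gives $\theta_1\in\Theta$ with $K(\theta_1)\le\kappa+\varepsilon$ and $\phi(\theta_1)>\max_S\phi$. Take $\phi^*$ strictly between these two values of $\phi$, and apply Lemma 5 with $a=v-\phi^*\beta_0$.

If $\widehat\theta\in S$, then $\Gamma(\widehat\theta)\ge\varepsilon A-2\varepsilon$ for large $N$. Inequality (12) at $\theta_1$ would give

$$\varepsilon A-2\varepsilon\le\kappa+\varepsilon+C\varepsilon\log A,$$

which is false when $C'>C+3$. Hence $K(\widehat\theta)>\kappa$, and Theorem 2 is proved. ∎

### Step 3: Only the direction of $\beta$ matters

For the rest of this appendix, assume Conditions 1–5. Terms written $o(\cdot)$ refer to $\varepsilon\to0$.

**Lemma 6.** *If $\theta,\theta'=\theta_0+o(1)$ and $\beta'=s\beta$ for a scalar $s$, then $\Gamma(\theta')\le\Gamma(\theta)+o(\varepsilon A)$.*

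*Proof.* Let $[\alpha_-,\alpha_+]$ be the convex hull of the support of $F_0$, and fix $\gamma>0$. For small $\varepsilon$, the uncontaminated residuals at $\theta$ and $\theta'$ are within $\gamma$ of the errors. For $i>N\ge j$, define

$$\zeta_{ij}(\theta)=\begin{cases}\alpha_--V_{\theta,j,i},&I_{ij}=1,\\ V_{\theta,j,i}-\alpha_+,&I_{ij}=0.\end{cases}$$

If $\zeta_{ij}>\gamma$, no uncontaminated residual is counted in $P_{ij}$, so $P_{ij}\le\varepsilon$. If $\zeta_{ij}<-2\gamma$, then $P_{ij}\ge c_\gamma$ for a constant $c_\gamma>0$ that does not depend on $\varepsilon$.

In all cases $-\log P_{ij}\le A+\log^+(\varepsilon/P_{ij})$. By (2), the second term contributes at most $C\varepsilon$ to $\Gamma$. Therefore

$$\Gamma(\theta')-\Gamma(\theta)\le An^{-2}\,\#\{(i,j):\zeta_{ij}(\theta')\ge-2\gamma,\ \zeta_{ij}(\theta)\le\gamma\}+C_\gamma\varepsilon.$$

For a counted pair, put $m=X_i^T\beta$, so that $X_i^T\beta'=sm$. Since $\beta_0\ne0$, we have $s=1+o(1)$. The two inequalities bound $m$ from above and below by constants. For small $\varepsilon$, they then force $Y_j^{(\lambda_0)}$ to lie within $3\gamma$ of $m+\alpha_-$ or of $m+\alpha_+$.

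Let $Q(\gamma)=\sup_uP(|Y^{(\lambda_0)}-u|\le3\gamma)$. By the Glivenko–Cantelli theorem, at most $3Q(\gamma)N$ indices $j$ are counted for each $i$. The difference is thus at most $3Q(\gamma)\varepsilon A+C_\gamma\varepsilon$. Since $F_0$ is continuous, $Q(\gamma)\to0$ as $\gamma\to0$. ∎

### Step 4: The limit set

Put $r=\sqrt{2\varepsilon A}$, $\widehat\delta=(\widehat\theta-\theta_0)/r$ and $\|\delta\|_\Sigma^2=\delta^T\Sigma\delta$. Theorem 2 and Conditions 3 and 5 give $\|\widehat\delta\|_\Sigma^2\le1+o(1)$.

*Every estimate is close to $\mathcal E$.* Let $w=(w_1,w_2)^T=-(J^T\Sigma J)^{-1}J^T\Sigma\widehat\delta$. The point $\theta'$ with components $\widehat\lambda+rw_1$ and $(1+rw_2)\widehat\beta$ equals $\theta_0+r\{\widehat\delta+Jw+o(1)\}$. Lemma 6 and (12) give

$$\|\widehat\delta\|_\Sigma^2\le\|\widehat\delta+Jw\|_\Sigma^2+o(1)=\|\widehat\delta\|_\Sigma^2-\|Jw\|_\Sigma^2+o(1).$$

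Thus $w=o(1)$, and $\widehat\delta$ is within $o(1)$ of $\mathcal E$. This completes the proof when $p=1$.

*Every point of $\mathcal E$ is nearly attained.* Let $\delta\in\mathcal E$ be nonzero, and put $\sigma^2=\|\delta\|_\Sigma^2\le1$. Then $\Sigma\delta=(0,v^T)^T$ with $v\perp\beta_0$. Fix $\eta\in(0,1/3)$, and set

$$\theta_1=\theta_0+(1-\eta)r\delta,\qquad a=v-(1-2\eta)r\sigma^2\beta_0/\|\beta_0\|^2.$$

At $\theta=\theta_0+r\delta'$, with $\delta'$ bounded,

$$a^T\beta=r\{\delta^T\Sigma\delta'-(1-2\eta)\sigma^2+O(r)\}.$$

For small $\varepsilon$, Lemma 5 therefore applies to $\theta_1$ and

$$S=\{\theta_0+r\delta':\ \|\delta'\|_\Sigma^2\le2,\ \delta^T\Sigma\delta'\le(1-3\eta)\sigma^2\}.$$

With this choice of added points, (12) gives

$$\{1-o(1)\}K(\widehat\theta)+\Gamma(\widehat\theta)\le\{(1-\eta)^2\sigma^2+o(1)\}\varepsilon A.$$

Since $\Gamma=\{1+o(1)\}\varepsilon A$ on $S$, we have $\widehat\theta\notin S$. The same inequality gives $\|\widehat\delta\|_\Sigma^2\le\sigma^2+o(1)$. Hence $\delta^T\Sigma\widehat\delta>(1-3\eta)\sigma^2$, and

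$$\|\widehat\delta-\delta\|_\Sigma^2\le6\eta+o(1).$$

Applying this to a finite net of nonzero points of $\mathcal E$ proves Theorem 3. ∎

## Appendix D: Proof of Theorem 4

Here $n=N+k$, $\varepsilon=k/n\le0.04$ and $q=1-\varepsilon$. Put $\rho(b,a)=-\log a[b]$. The Bayes risk for predicting $I(Y\le t)$ from $X$ is

$$\mathcal H(t)=E\rho\{I(Y\le t),F_0(t^{(\lambda_0)}-X^T\beta_0)\}.$$

The $o_p(1)$ terms below are uniform in $k$ and in the added points.

### Step 1: Two uniform bounds

Uniformly in $t>0$, in $\beta\in\mathbb R^p$ and in monotone $g:\mathbb R\to[0,1]$,

$$\frac1N\sum_{i\le N}\rho\{I(Y_i\le t),g(X_i^T\beta)\}\ge\mathcal H(t)-o_p(1), \tag{13}$$

$$\frac1N\sum_{i\le N}\rho\{I(Y_i\le t),\widehat G^*_0(t^{(\lambda_0)}-X_i^T\beta_0)\}\le\mathcal H(t)+o_p(1). \tag{14}$$

To prove these, replace $\rho(b,a)$ by $-\log(a[b]+\eta)$ for a fixed $\eta>0$. For each $b$, the modified loss is a bounded monotone function of $X^T\beta$, and hence a mixture of indicators of half-spaces. Intersections of half-spaces with $\{Y\le t\}$ or $\{Y>t\}$ form a VC class. The modified averages therefore converge uniformly to their expectations.

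These expectations are at least $\mathcal H(t)-\log(1+2\eta)$, because $(a[b]+\eta)/(1+2\eta)$ is a probability distribution in $b$. The modification lowers the loss, so letting $\eta\to0$ proves (13).

For (14), Lemma 1 shows that the modification changes the left side by at most $\int_0^1\log(1+2\eta/u)\,du$, which tends to zero with $\eta$. Since $\|\widehat G_0^*-F_0\|_\infty\to0$, (14) follows.

### Step 2: The criterion at the true parameter

In an uncontaminated row, the fitted probability of either outcome is at least $q$ times its value under $\widehat G_0^*$. The added rows contribute at most $\omega(\varepsilon)$. Applying (14) to every column gives

$$R(\theta_0)\le\frac N{n^2}\sum_{j\le n}\mathcal H(Y_j)+q\log(1/q)+\omega(\varepsilon)+o_p(1). \tag{15}$$

### Step 3: The criterion at infinity

Fix the uncontaminated sample. Almost surely, its responses are distinct and no hyperplane contains more than $p$ of its covariate vectors.

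Suppose that breakdown occurs with $k$ added points. Then there is a sequence of contaminated samples and maximizers $\theta$ along which $\|\beta\|\to\infty$ and $\beta/\|\beta\|\to u$. For $i\le N$, define

$$\mathcal I_i=\Big[\min_{j\le N}Y_j^{(\lambda)},\ \max_{j\le N}Y_j^{(\lambda)}\Big]-X_i^T\beta,\qquad w_i=\widehat G_\theta(Y_1^{(\lambda)}-X_i^T\beta).$$

These intervals have bounded length, since $\Lambda$ is compact. Far enough along the sequence, $\mathcal I_l$ lies entirely below $\mathcal I_i$ whenever $u^TX_l>u^TX_i$. This has two consequences.

First, each real number belongs to at most $p$ of the intervals. For $j\le N$, the difference $|\widehat G_\theta(V_{\theta,j,i})-w_i|$ is at most the $\widehat G_\theta$-mass of $\mathcal I_i$. These masses sum to at most $p$. Fix $\eta>0$ and put $\tilde w_i=(w_i+\eta)/(1+2\eta)$. It follows that

$$-\frac1{N^2}\sum_{i,j\le N}\log P_{ij}(\theta)\ge\frac1{N^2}\sum_{i,j\le N}\rho(I_{ij},\tilde w_i)-\log(1+2\eta)-\frac p{N\eta}. \tag{16}$$

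Second, the $w_i$ are spread out. Among the indices with $|2w_i-1|\le s$, consider those with the smallest and largest values of $u^TX_i$. All but at most $2p$ indices in this set have their residuals strictly between the two corresponding intervals. The two values of $w_i$ differ by at most $s$, so the set has at most $sn+2p$ members. Integrating this bound gives, for $m\ge1$,

$$\frac1N\sum_{i\le N}(2w_i-1)^{2m}\ge\frac{q^{2m}}{2m+1}-\frac{2p}N. \tag{17}$$

We now compare the row forecasts $\tilde w_i$ with forecasts that also use the threshold. Let $v_j$ be the rank of $Y_j$ among the uncontaminated responses, divided by $N+1$. Define

$$Z_{ij}=\tilde w_iv_j+(1-\tilde w_i)(1-v_j),\qquad c_{ij}=\tilde w_iv_j/Z_{ij}.$$

Then

$$\rho(I_{ij},\tilde w_i)=\rho(I_{ij},c_{ij})-\rho(I_{ij},v_j)-\log Z_{ij}. \tag{18}$$

We average the three terms on the right over $i,j\le N$.

For fixed $j$, $c_{ij}$ is a monotone function of $X_i^T\beta$. By (13), its average loss is at least $N^{-1}\sum_{j\le N}\mathcal H(Y_j)-o_p(1)$.

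The average of $\rho(I_{ij},v_j)$ tends to $\int_0^1\mathrm{ent}(v)\,dv=1/2$.

Finally, $2Z_{ij}=1+(2\tilde w_i-1)(2v_j-1)$, and the numbers $2v_j-1$ are symmetric about zero. Expanding the logarithm shows that the average of $-\log Z_{ij}$ equals

$$\log2+\sum_{m\ge1}\frac1{2m}\Big\{\frac1N\sum_i(2\tilde w_i-1)^{2m}\Big\}\Big\{\frac1N\sum_j(2v_j-1)^{2m}\Big\}.$$

All terms are nonnegative, and we keep the first four. The last factor tends to $1/(2m+1)$, and $2\tilde w_i-1=(2w_i-1)/(1+2\eta)$. Define

$$\Delta(q)=\log2-\frac12+\frac{q^2}{18}+\frac{q^4}{100}+\frac{q^6}{294}+\frac{q^8}{648}.$$

Use (16)–(18) for the uncontaminated columns and (13) for the added columns. Discard the added rows, whose loss is nonnegative. We obtain

$$R(\theta)\ge\frac N{n^2}\sum_{j\le n}\mathcal H(Y_j)+q^2\Delta(q)-C\eta-o_p(1). \tag{19}$$

### Step 4: Comparison

By (15) and (19),

$$R(\theta)-R(\theta_0)\ge q^2\Delta(q)-q\log(1/q)-\omega(\varepsilon)-C\eta-o_p(1).$$

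For $0\le\varepsilon\le0.04$, the term $q^2\Delta(q)$ decreases in $\varepsilon$, while $q\log(1/q)+\omega(\varepsilon)$ increases. At $\varepsilon=0.04$,

$$q^2\Delta(q)>0.2364,\qquad q\log(1/q)+\omega(\varepsilon)<0.0392+0.1965=0.2357.$$

Choose $\eta$ so that $C\eta<0.0003$. With probability tending to one, any such sequence then eventually satisfies $R(\theta)-R(\theta_0)>0.0002$, simultaneously for all $k$ with $k/n\le0.04$. This contradicts (4) for large $N$. ∎
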